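\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ii{\mathrm{i}}
\def\Im{\mathrm{Im}\,}
\def\fp{\mathrm{f.p.}\!}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\qed{\hfill\vrule height5pt width5pt depth0pt\medskip}
\newcommand{\proof}{\noindent {\bf Proof:\ }}
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Remark}[Definition]{Remark}
\newtheorem{Example}[Definition]{Example}

\begin{document}

\title{Exact moments for the three-dimensional ruin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

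\begin{abstract}
Let the surpluses of three insurance companies be driftless Brownian
motions with an arbitrary nonsingular correlation matrix, and let
$\sigma$ be the time of the first ruin. We express every finite integer
moment of $\sigma$ through finitely many one-dimensional integrals of
hypergeometric functions. We also give explicit determinants $D_\ell$,
of order $\ell-1$, such that for each integer $\ell\geq2$ the moment
$\E\sigma^{\ell/2}$ is finite if and only if $D_2,\ldots,D_\ell$ are all
positive. This rests on a theorem about arbitrary convex spherical
triangles: $\ell(\ell+1)$ is a Dirichlet eigenvalue exactly when
$D_\ell=0$, and otherwise the sign of $D_\ell$ gives the parity of the
number of smaller eigenvalues. The moment formulas extend, in terms of a
Riemann map, to any number of companies driven by three driftless
Brownian factors. By time reversal, the sign of $D_2$ also decides
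whether simultaneous ruin is certain for a centred discrete time network
of three companies with capital injections and no treaty, under moment
and support conditions.
\end{abstract}

\section{Introduction}

Suppose the surpluses of two insurance companies are driftless Brownian
motions with unit variances, correlation $\rho$ and initial values
$a_1,a_2>0$. The time of the first ruin is the exit time from a wedge,
and its law is known; see \cite{Sp1958,Iy1985}. Its mean is
$-a_1a_2/\rho$ if $\rho<0$, and is infinite otherwise. See
\cite{DEW2026} for exact computations with planar random walks.

Exit times from an orthant also govern the ruin of all the companies at
once. Ramasubramanian \cite{Ra2014} considers a network kept solvent by
capital injections, and calls it ruined when every company needs an
injection at the same time. He relates this event, by time reversal, to
the time $\sigma_{bd}$ at which a dual storage process reaches the
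boundary of the orthant, and seeks formulas in terms of the data of the
model. When there is no treaty between the companies, the ruin
probability from zero capital is $1-1/\E\sigma_{bd}$; such identities go
back to \cite{GS1977}. (The geometric law for $\sigma_{bd}$ stated in
\cite{Ra2014} does not hold in general, since a walk can remain in the
orthant without all its steps being positive. We take from that paper
only the model and the time reversal.) Thus both notions of ruin lead to
the mean exit time from an orthant.

With three companies the problem changes character. After a linear
change of variables, the ruin time $\sigma$ is the exit time of standard
Brownian motion from the cone over a spherical triangle. Its law is a
series over the Dirichlet spectrum of the triangle
\cite{De1987,BS1997}, and this spectrum is in general not known. The
classical exceptions are the chambers of reflection groups
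\cite{DO2005} and the triangles with two right angles; see the account
in \cite{BPRT2020}. Recently Biroli \cite{Bi2026} solved the case where
all three correlations equal $1/2$, using a hidden symmetry of that
triangle. For other triangles one has numerical methods
\cite{KLR2018,BPRT2020} and eigenvalue bounds, like those developed to
decide whether the mean capture time in Brownian pursuit is finite
\cite{BG1991,RT2009}. We know of no earlier formula for $\E\sigma$ that
covers general correlations.

In this paper we show that the moments can be found without the
spectrum. We assume throughout that the drift is zero. For any
nonsingular correlation matrix, every finite integer moment of $\sigma$
is given by finitely many one-dimensional integrals of Gauss
hypergeometric functions. The same holds, in the corresponding range of
degrees, for joint moments of $\sigma$ and the surpluses at ruin, on the
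event that a given company fails first (Theorem~\ref{Th:moments}). If
$\rho_{13}\neq0$ the mean, when finite, is the two-company expression
$-a_1a_3/\rho_{13}$ corrected by one such integral
(Theorem~\ref{Th:mean}).

We also determine which moments of integer or half-integer order are
finite. For each integer $\ell\geq2$ we write down a determinant
$D_\ell$ of hypergeometric integrals. It vanishes exactly when
$\ell(\ell+1)$ is an eigenvalue of the triangle, and its sign gives the
parity of the number of smaller eigenvalues (Theorem~\ref{Th:spectrum}).
From this we deduce that $\E\sigma^{\ell/2}<\infty$ if and only if
$D_2,\ldots,D_\ell>0$ (Theorem~\ref{Th:finite}). The tail exponent of
$\sigma$ is thereby placed between consecutive multiples of $1/2$; we
do not compute it when it is not such a multiple.

The reason behind these results is the following. If a harmonic function
in a cone of $\R^3$ is homogeneous of integer degree $\ell$, its
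derivatives of order $\ell+1$ are encoded by one holomorphic function.
If the cone is polyhedral and the boundary values are polynomial on each
face, this function is rational in the Riemann coordinate. Several
classical ideas enter here. Superposing powers of null linear forms is
Whittaker's method \cite[\S18.3]{WW1927}, and our integrals and their
period polynomials are spherical analogues of those of Eichler
\cite{Ei1957}. Differentiating until a boundary problem becomes one of
conformal mapping is the method of Trefftz \cite{Tr1921} for torsion of
plane polygons, and of the theory of homogeneous supersonic flows
\cite{Ge1949}. Montiel and Ros \cite{MR1991} describe by meromorphic
data the eigenvalue $2$ of branched covers of the sphere.

The paper is arranged as follows. Section 2 is deterministic. It
describes all homogeneous harmonic functions with continuous piecewise
polynomial boundary values, introduces $D_\ell$, and connects it with
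the spectrum. Section 3 contains the moment formulas, the finiteness
criterion, the application to the network of \cite{Ra2014}, and
examples. First we fix the notation and the assumptions.

\subsection{Hypotheses}

Notation: $\HH$ is the open upper half plane and $\ii$ the imaginary
unit. The dot product is extended bilinearly to $\C^3$. A \emph{form} is
a real homogeneous polynomial, and $\cH_\ell$ is the space of harmonic
forms of degree $\ell$ on $\R^3$; it has dimension $2\ell+1$. The
Laplacians of $\R^3$ and of the unit sphere $S^2$ are $\Delta$ and
$\Delta_S$. We write $x\gg y$ if every coordinate of $x-y$ is positive.

\begin{description}
\item{\textbf{(H1)}} $n_1,\ldots,n_d$ are unit vectors spanning $\R^3$.
The cone $C=\{x:n_i\cdot x>0,\ 1\leq i\leq d\}$ is nonempty, and none of
these $d$ inequalities is redundant.

\item{\textbf{(H2)}} $d=3$. We put $\rho_{ij}=n_i\cdot n_j$; every
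nonsingular $3\times3$ correlation matrix arises in this way.

\item{\textbf{(H3)}} The surplus of Company $i$ at time $t$ is
$n_i\cdot B_t$, where $B$ is a standard Brownian motion in $\R^3$,
without drift, started at $x\in C$. The initial capitals are
$a_i=n_i\cdot x$, and $\sigma=\inf\{t:B_t\notin C\}$.

\item{\textbf{(H4)}} $U_1,U_2,\ldots$ are i.i.d. in $\R^3$, with mean
zero, correlation matrix $(\rho_{ij})$ and finite moments of all orders,
and $\P(-U_1\gg0)>0$.
\end{description}

Hypothesis (H1) is always in force, while (H4) is used only in
Subsection 3.3. The set $T=C\cap S^2$ is a convex spherical polygon with
$d$ sides. The relatively open face of $C$ orthogonal to $n_i$ is
denoted by $\Gamma_i$. We write the Dirichlet eigenvalues of $-\Delta_S$
on $T$, with multiplicity, as
\[
\lambda_j=p_j(p_j+1),\qquad 0<p_1<p_2\leq p_3\leq\cdots,
\]
with orthonormal eigenfunctions $f_j$ and $f_1>0$. The functions
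$h_j(x)=|x|^{p_j}f_j(x/|x|)$ are harmonic in $C$. As $T$ is strictly
smaller than a hemisphere, $p_1>1$.

\section{Deterministic setup}

\subsection{Conformal map and null vector}

Let $\omega:\HH\to T$ be a conformal bijection. It extends to a
homeomorphism of the closures. We arrange that the vertices
$v_1,\ldots,v_d$ of $T$ are the images of $t_1<\cdots<t_{d-1}$ and
$t_d=\infty$. Let $\pi\alpha_k\in(0,\pi)$ be the angle at $v_k$, and
$I_i$ the open real interval mapped onto $\Gamma_i\cap S^2$. Put
\[
w(x)=\omega^{-1}(x/|x|),\qquad N(t)=(\nabla w)(\omega(t))\in\C^3 .
\]
Since $w$ is homogeneous of degree $0$,
\begin{equation}\label{euler}
\nabla w(x)=N(w(x))/|x|,\qquad x\cdot N(w(x))=0 .
\end{equation}
By conformality, $y\mapsto y\cdot N(w(x))$ is a similarity of the plane
$x^\perp$ onto $\C$.

\begin{Lemma}\label{Lem:N}
(i) $N$ is holomorphic in $\HH$ and across each $I_i$, and $N\cdot N=0$.

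(ii) On $I_i$ we have $N=(\tau+\ii n_i)/|\omega'|$, where
$\tau=\omega'/|\omega'|$ is the unit tangent of the side.

(iii) Translate $t$ so that a given finite $t_k$ is $0$. Then, as
$t\to0$,
\[
|\omega(t)-v_k|\asymp|t|^{\alpha_k},\qquad
|N(t)|\asymp|t|^{1-\alpha_k},\qquad
v_k\cdot N(t)=-t/\alpha_k+O(|t|^2).
\]
\end{Lemma}

\proof Take orthonormal coordinates with $v_k=(0,0,1)$, and let
$\zeta=(x_1+\ii x_2)/(|x|+x_3)$ be the stereographic coordinate. Choose
the first two axes so that $\zeta(t)$, the value of $\zeta$ at
$\omega(t)$, is holomorphic in $\HH$ and positive just to the right of
$t_k$. By reflection $\zeta(t)$ extends across each $I_i$, with
$\zeta'\neq0$. Differentiating the definition of $\zeta$ at $|x|=1$ and
using the chain rule, we get
\begin{equation}\label{Nzeta}
N=\frac{\bigl(1-\zeta^2,\ \ii(1+\zeta^2),\ -2\zeta\bigr)}{2\zeta'} .
\end{equation}
This gives (i). On a side, the real part of $w$ grows at rate
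$1/|\omega'|$ along $\tau$, and the imaginary part grows at the same
rate along the inward normal $n_i$. This is (ii). The two sides through
$v_k$ are straight in the coordinate $\zeta$. Reflecting
$\zeta^{1/\alpha_k}$, we obtain $\zeta(t)=t^{\alpha_k}g(t)$ with $g$
holomorphic near $0$ and $g(0)>0$. Now (iii) follows from
\eqref{Nzeta}. \qed

\subsection{Polynomial boundary values}

Let $\ell\geq0$ be an integer. Let $\Omega_\ell$ be the space of real
rational functions $\varphi$ whose finite poles lie among
$t_1,\ldots,t_{d-1}$ and have order at most $\ell+1$, and which are
$O(|t|^{-\ell-1})$ at infinity. For $\ell\geq1$ let $\Omega^0_\ell$ be
the subspace where the poles have order at most $\ell$ and
$\varphi=O(|t|^{-\ell-2})$. Counting coefficients gives
\[
\dim\Omega_\ell=(d-2)(\ell+1)+1,\qquad \dim\Omega^0_\ell=(d-2)\ell-1 .
\]
For $\varphi\in\Omega_\ell$ and $x\in C$ define
\begin{equation}\label{uphi}
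u_\varphi(x)=\Im\int_{\ii}^{w(x)}(x\cdot N(t))^\ell\,\varphi(t)\,dt ,
\end{equation}
the path lying in $\HH$. Put
\[
\cE_\ell=\cH_\ell+\{u_\varphi:\varphi\in\Omega_\ell\},\qquad
\cE^0_\ell=\cH_\ell+\{u_\varphi:\varphi\in\Omega^0_\ell\}.
\]

The substitution $\tilde t=-1/t$ multiplies $N$ by $d\tilde t/dt$. It
preserves the differential in \eqref{uphi} if $\varphi$ is multiplied by
$(dt/d\tilde t)^{\ell+1}$. The two conditions at infinity then become
poles of order at most $\ell+1$ and $\ell$ at $\tilde t=0$. So in local
arguments the vertex $v_d$ is like the others.

\begin{Proposition}\label{Prop:u}
Let $\varphi\in\Omega_\ell$.

(i) $u_\varphi$ is harmonic in $C$ and homogeneous of degree $\ell$. For
$y\in\R^3$,
\begin{equation}\label{top}
(y\cdot\nabla)^{\ell+1}u_\varphi(x)
=\frac{\ell!}{|x|}\,\Im\bigl[(y\cdot N)^{\ell+1}\varphi\bigr](w(x)).
\end{equation}

(ii) $u_\varphi$ is bounded on $T$ and extends continuously to each
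$\Gamma_i$. There it agrees with a form of degree $\ell$: for any fixed
$t^*\in I_i$,
\begin{equation}\label{face}
u_\varphi(x)=\Im\int_{\ii}^{t^*}(x\cdot N(t))^\ell\varphi(t)\,dt,
\qquad x\in\Gamma_i .
\end{equation}

(iii) If $\varphi\in\Omega^0_\ell$, then $u_\varphi$ is continuous on
$\overline C$.

(iv) The map $(H,\varphi)\mapsto H+u_\varphi$ is injective on
$\cH_\ell\oplus\Omega_\ell$. Hence $\dim\cE_\ell=d(\ell+1)$ and
$\dim\cE^0_\ell=d\ell$.
\end{Proposition}

\proof Homogeneity is clear. By \eqref{euler}, the upper limit in
\eqref{uphi} contributes nothing to the first $\ell$ derivatives. So for
$k\leq\ell$,
\[
(y\cdot\nabla)^ku_\varphi(x)=\frac{\ell!}{(\ell-k)!}\,
\Im\int_{\ii}^{w(x)}(y\cdot N)^k(x\cdot N)^{\ell-k}\varphi\,dt .
\]
One more differentiation at $k=\ell$ gives \eqref{top}. For $\ell\geq1$
these formulas and $N\cdot N=0$ show that the Hessian has trace zero.
For $\ell=0$, $u_\varphi$ is a harmonic function of $w$, and so is
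harmonic in $C$ by conformal invariance. This proves (i). If
$H+u_\varphi=0$, the right side of \eqref{top} vanishes for every $y$.
Then $\varphi=0$, and (iv) follows.

If $x\in\Gamma_i$, the integrand is real on $I_i$ by
Lemma~\ref{Lem:N}(ii). This gives \eqref{face}. It remains to examine a
vertex. Take $t_k=0$, a small $\delta>0$, and $x\in T$ with $w=w(x)$,
$|w|<\delta$. For $|w|\leq|t|\leq\delta$, Lemma~\ref{Lem:N}(iii) gives
\[
x\cdot N(t)=v_k\cdot N(t)+(x-v_k)\cdot N(t)
=-\frac{t}{\alpha_k}\Bigl(1+O(|t|)+O(|w/t|^{\alpha_k})\Bigr).
\]
In this region the integrand is therefore
$c/t+O(1)+O(|w|^{\alpha_k}|t|^{-1-\alpha_k})$, with $c$ real. Integrate
from $\ii$ to $\delta w/|w|$, keeping away from $t_1,\ldots,t_d$, and
then radially to $w$. The radial integral of $c\,dt/t$ is real, and all
other contributions are bounded. This proves (ii).

If $\varphi\in\Omega^0_\ell$, the integrand is $O(1)$ in the same
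region. So for $|w|\leq\varepsilon\leq\delta$,
\[
u_\varphi(x)=\Im\int_{\ii}^{\ii\varepsilon}(x\cdot N)^\ell\varphi\,dt
+O(\varepsilon).
\]
The first term is a polynomial in $x$, and $\varepsilon$ is arbitrary.
Hence $u_\varphi$ has a limit at $v_k$, which proves (iii). \qed

The construction has a converse.

\begin{Theorem}\label{Th:structure}
Assume (H1), and let $\ell\geq1$ be an integer. Let $u$ be continuous on
$\overline C$, harmonic in $C$, homogeneous of degree $\ell$, and equal
to a polynomial on each face. Then $u\in\cE^0_\ell$.
\end{Theorem}

\proof Fix $x\in C$. The form $y\mapsto(y\cdot\nabla)^{\ell+1}u(x)$ is
harmonic in $y$. It is unchanged when a multiple of $x$ is added to $y$,
because the derivatives of $u$ of order $\ell$ are homogeneous of degree
$0$. So it is a harmonic form of degree $\ell+1$ on the plane $x^\perp$.
Hence there is a unique function $\varphi:\HH\to\C$ for which
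\eqref{top} holds with $u$ in place of $u_\varphi$.

For fixed $y$, the function $g=(y\cdot\nabla)^\ell u/\ell!$ is harmonic
and homogeneous of degree $0$. It is therefore a harmonic function of
$w$. Polarizing \eqref{top} gives
$dg=\Im[(y\cdot N)^\ell\varphi\,dw]$. Thus
$(y\cdot N)^\ell\varphi=2\ii\,\partial g/\partial w$ is holomorphic.
Since $y$ is arbitrary and $N$ does not vanish, $\varphi$ is
holomorphic.

The faces are flat and the boundary values are polynomials, so $u$ is
smooth up to each $\Gamma_i$. Hence $\varphi$ is continuous up to $I_i$.
At a point of $\Gamma_i$ take $y=\tau$ in \eqref{top}. The left side is
$0$, and $\tau\cdot N>0$. So $\varphi$ is real on $I_i$. By reflection
it extends holomorphically to $\C\setminus\{t_1,\ldots,t_{d-1}\}$.

Take $t_k=0$, and let $x=\omega(t)$ be at distance $r$ from $v_k$. For a
small constant $c>0$, the ball of radius $cr$ about $x$ meets at most
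one face. On its intersection with $C$ we have $u-u(v_k)=o(1)$ as
$r\to0$. When the ball is rescaled to unit size, the boundary values of
$u-u(v_k)$ on that face have $C^{\ell+2}$ norm $O(r)$. Interior and
boundary estimates for harmonic functions now show that the derivatives
of $u$ of order $\ell+1$ at $x$ are $o(r^{-\ell-1})$. By \eqref{top} and
Lemma~\ref{Lem:N}(iii),
\[
|\varphi(t)|=o\bigl((r|N(t)|)^{-\ell-1}\bigr)=o(|t|^{-\ell-1}).
\]
So the singularity is a pole of order at most $\ell$. This holds at
every vertex, and hence $\varphi\in\Omega^0_\ell$. All derivatives of
$u-u_\varphi$ of order $\ell+1$ vanish, so $u-u_\varphi\in\cH_\ell$.
\qed

\subsection{Triangles and hypergeometric determinants}\label{Sub:tri}

Assume (H2). Let $v_i$ be the vertex opposite to $\Gamma_i$, and let
$\pi\alpha,\pi\beta,\pi\gamma$ be the angles at $v_1,v_2,v_3$. Let
$L\in(0,\pi)$ be the length of the side $v_1v_2$. Then
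\begin{gather*}
\cos\pi\alpha=-\rho_{23},\qquad \cos\pi\beta=-\rho_{13},\qquad
\cos\pi\gamma=-\rho_{12},\\
\cos L=\frac{\cos\pi\gamma+\cos\pi\alpha\cos\pi\beta}
{\sin\pi\alpha\,\sin\pi\beta}.
\end{gather*}
The parameter $\theta=(\alpha,\beta,\gamma)$ ranges over the open convex
set $\Theta$ given by $\alpha+\beta+\gamma>1$, $\alpha+\beta<1+\gamma$
and the permutations of the last inequality. We use coordinates in which
\begin{gather*}
n_1=(-\sin\pi\beta\cos L,\,-\cos\pi\beta,\,\sin\pi\beta\sin L),\\
n_2=(\sin\pi\alpha,\,-\cos\pi\alpha,\,0),\qquad n_3=(0,1,0).
\end{gather*}
Thus $v_1=(0,0,1)$ and $v_2=(\sin L,0,\cos L)$. We take
$(t_1,t_2,t_3)=(0,1,\infty)$, so that $I_2=(-\infty,0)$, $I_3=(0,1)$ and
$I_1=(1,\infty)$.

By Schwarz's theorem \cite[Ch.~V]{Ne1952}, the map $\zeta(t)$ onto a
circular triangle is a quotient of two solutions of the hypergeometric
equation with exponent differences $\alpha,\beta,\gamma$. Since
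$t^{-\alpha}\zeta(t)$ is holomorphic at $0$, we have $\zeta=G/F$, where
\begin{align*}
F(t)&={}_2F_1\Bigl(\frac{1-\alpha-\beta-\gamma}2,
\frac{1-\alpha-\beta+\gamma}2;\,1-\alpha;\,t\Bigr),\\
G(t)&=\kappa\,t^\alpha\,{}_2F_1\Bigl(\frac{1+\alpha-\beta-\gamma}2,
\frac{1+\alpha-\beta+\gamma}2;\,1+\alpha;\,t\Bigr),
\end{align*}
and $\kappa>0$ is fixed by $G(1)/F(1)=\tan(L/2)$. All branches are
continued from $(0,1)$ into $\HH$. So $w(x)$ is the unique solution in
$\HH$ of
\[
G(w)/F(w)=(x_1+\ii x_2)/(|x|+x_3).
\]
The Wronskian $G'F-GF'$ equals
$\kappa\alpha\,t^{\alpha-1}(1-t)^{\beta-1}$, and \eqref{Nzeta} becomes
\begin{equation}\label{Nhat}
N=\frac{t^{1-\alpha}(1-t)^{1-\beta}}{2\kappa\alpha}\,\widehat N,\qquad
\widehat N=\bigl(F^2-G^2,\ \ii(F^2+G^2),\ -2FG\bigr).
\end{equation}
For $t\in(0,1)$ let $s=s(t)\in(0,L)$ be the distance on the sphere from
$v_1$ to $\omega(t)$. Then $G/F=\tan(s/2)$, and
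\begin{equation}\label{onside}
\widehat N=(F^2+G^2)\,(\cos s,\ \ii,\ -\sin s).
\end{equation}

Fix $\ell\geq2$. A basis of $\Omega^0_\ell$ is
$\varphi_k=t^{k-1-\ell}(1-t)^{-\ell}$, $1\leq k\leq\ell-1$, and
\begin{equation}\label{integrand}
(x\cdot N)^\ell\varphi_k=(2\kappa\alpha)^{-\ell}\,
(x\cdot\widehat N)^\ell\,t^{k-1-\ell\alpha}(1-t)^{-\ell\beta}.
\end{equation}
Near $0$ this is a sum, over integers $|m|\leq\ell$, of $t^{m\alpha}$
times a holomorphic function. Near $1$ the same holds with
$(1-t)^{m\beta}$. Call $\theta$ \emph{generic} if $m\alpha$ and $m\beta$
are not integers for $1\leq m\leq\ell$. The exponent $-1$ is then absent
from both expansions. We define an integral starting at $0$ term by
term, by the rule $\int_0^wt^e\,dt=w^{e+1}/(e+1)$, and similarly at $1$.
This is Hadamard's finite part, written f.p. It is the ordinary integral
whenever that converges.

\begin{Definition}\label{Def:D}
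{\rm For generic $\theta$, $0\leq j\leq\ell-1$ and $1\leq k\leq\ell-1$,
put
\[
A_{jk}=\fp\int_0^1(2FG)^j(F^2-G^2)^{\ell-1-j}(F^2+G^2)\,
\frac{t^{k-1}\,dt}{t^{\ell\alpha}(1-t)^{\ell\beta}},
\]
\[
D_\ell=\prod_{m=1}^{\ell-1}\sin m\pi\alpha\ \prod_{m=1}^{\ell}
\sin m\pi\beta\ \det\,(A_{jk})_{1\leq j,k\leq\ell-1}.
\]
For other $\theta\in\Theta$, $D_\ell$ is defined by continuity;
Lemma~\ref{Lem:factor} shows that this is possible.}
\end{Definition}

Regard $a_i=n_i\cdot x$ as coordinates. Let $\cB$ be the span of the
$3\ell$ monomials of degree $\ell$ in $a_1,a_2,a_3$ that are not
divisible by $a_1a_2a_3$. A continuous function on $\partial C$ which is
a form of degree $\ell$ on each face is the restriction of exactly one
element of $\cB$. So taking boundary values of $H+u_\varphi$ defines a
linear map
\[
M=M_\theta:\ \cF=\cH_\ell\oplus\Omega^0_\ell\longrightarrow\cB
\]
between spaces of dimension $3\ell$. Their bases are independent of
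$\theta$. By \eqref{face} and \eqref{Nhat}, $M_\theta$ is continuous on
$\Theta$. We write $\doteq$ for equality up to a factor that is
continuous and nowhere zero on $\Theta$.

\begin{Lemma}\label{Lem:factor}
For generic $\theta$ we have $\det M\doteq D_\ell$. Hence $D_\ell$
extends continuously to $\Theta$, and the relation holds everywhere.
\end{Lemma}

\proof Replace the lower limit $\ii$ in \eqref{uphi} by $0$, in the
finite part sense. This adds to $u_\varphi$ an element of $\cH_\ell$
depending linearly on $\varphi$, so $\det M$ is unchanged. If a series
of distinct real powers is real on an interval ending at $0$ or $1$, so
is each of its terms, and so is its termwise integral. Hence the new
$u_\varphi$ vanishes on $\Gamma_2$ and $\Gamma_3$, and on $\Gamma_1$ it
equals the period polynomial
\[
r_\varphi(x)=\Im\,\fp\int_0^1(x\cdot N)^\ell\varphi\,dt .
\]

Split $\cH_\ell=\cH^+\oplus\cH^-$ into the forms even and odd in
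$x_2=a_3$. The dimensions are $\ell+1$ and $\ell$. Among forms of degree
$\ell$, let $\cB_3$ consist of those in $a_1,a_2$. Let $\cB_2$ consist
of those in $a_1,a_3$ that are divisible by $a_3$, and $\cB_1$ of those
in $a_2,a_3$ that are divisible by $a_3$. Let $\cB'\subset\cB_1$ consist
of those vanishing at $v_3$. Then $\cB=\cB_3\oplus\cB_2\oplus\cB'$, and
$M$ is block triangular. Its diagonal blocks are the restrictions to
$\Gamma_3,\Gamma_2,\Gamma_1$:
\[
\cH^+\to\cB_3,\qquad \cH^-\to\cB_2,\qquad \Omega^0_\ell\to\cB'.
\]

The first block is an isomorphism for every $\theta$, since an even
harmonic form vanishing on $\{x_2=0\}$ is zero.

For the second block use polar angle $\vartheta$ and azimuth $\phi$
about $v_1$, with $\phi=0$ on $\Gamma_3$. A basis of $\cH^-$ is
$|x|^\ell P_\ell^m(\cos\vartheta)\sin m\phi$, $1\leq m\leq\ell$, where
$P_\ell^m$ is the associated Legendre function. On $\Gamma_2$ we have
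$\phi=\pi\alpha$. There $|x|^\ell P_\ell^m(\cos\vartheta)$ is a form
vanishing to order exactly $m$ at $v_1$, so these $\ell$ forms are a
basis of $\cB_2$. The same argument applies about $v_2$. All these bases
are continuous in $\theta$, and we get
\begin{equation}\label{sines}
\det(\cH^-\to\cB_2)\doteq\prod_{m=1}^\ell\sin m\pi\alpha,\qquad
\det(\cH^-\to\cB_1)\doteq\prod_{m=1}^\ell\sin m\pi\beta .
\end{equation}

For the third block, use $\sin^2s+\cos^2s=1$ to write
\[
\Im(x_1\cos s+\ii x_2-x_3\sin s)^\ell
=\sum_{j=0}^{\ell-1}\sin^js\,\cos^{\ell-1-j}s\ Y_j(x).
\]
The $Y_j$ lie in $\cH^-$. They form a basis, because the derivative of
$Y_j$ in $x_2$ at $x_2=0$ is a nonzero multiple of
$x_3^jx_1^{\ell-1-j}$. By \eqref{onside} and \eqref{integrand},
\[
r_{\varphi_k}=(2\kappa\alpha)^{-\ell}\sum_{j=0}^{\ell-1}A_{jk}Y_j .
\]
Also $Y_0=\Im(x_1+\ii x_2)^\ell$, so $Y_0(v_3)\doteq\sin\ell\pi\alpha$.
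Consider the map $\R\oplus\Omega^0_\ell\to\cB_1$ sending $(c,\varphi)$
to the restriction of $cY_0+r_\varphi$ to $\Gamma_1$. We compute its
determinant in two ways. The map sends $\Omega^0_\ell$ into $\cB'$, and
it factors through $\cH^-$. Therefore
\[
\sin\ell\pi\alpha\ \det(\Omega^0_\ell\to\cB')\doteq
\det(\cH^-\to\cB_1)\ \det\,(A_{jk})_{1\leq j,k\leq\ell-1}.
\]
Multiplying the determinants of the three blocks and using
\eqref{sines} proves the lemma, since generic points are dense. \qed

\subsection{A connection with the spectrum}

\begin{Theorem}\label{Th:spectrum}
Assume (H1), (H2). Let $\ell\geq2$ be an integer and
$\lambda=\ell(\ell+1)$.

(i) $\lambda$ is a Dirichlet eigenvalue of $T$ if and only if
$D_\ell=0$. The eigenspace consists of the restrictions to $T$ of
$H+u_\varphi$ with $(H,\varphi)\in\ker M$.

(ii) If $D_\ell\neq0$, its sign is $(-1)^\nu$, where $\nu$ is the number
of eigenvalues smaller than $\lambda$, counted with multiplicity.
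\end{Theorem}

\proof We use three standard facts. The Dirichlet Green operator of $T$
maps $L^2(T)$ into the continuous functions on $\overline T$ that vanish
on $\partial T$. By the maximum principle, a continuous function that
vanishes on $\partial T$ and has bounded Laplacian lies in the domain of
the Dirichlet Laplacian. Finally, if $f$ is homogeneous of degree
$\ell$, then $\Delta f=(\Delta_S+\lambda)f$ on $S^2$. Part (i) now
follows from Theorem~\ref{Th:structure}, Proposition~\ref{Prop:u} and
Lemma~\ref{Lem:factor}. We prove (ii) in three steps.

\emph{Step 1: local comparison.} Fix $\theta_0\in\Theta$, and let
$\mu\geq0$ be the multiplicity of $\lambda$ there. Extend functions on
$T$ by zero to $S^2$. Nearby triangles are images of one another under
maps $x\mapsto Qx/|Qx|$ with the matrix $Q$ close to the identity. So
the eigenvalues, and the spectral projections of isolated groups of
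eigenvalues, are continuous in $\theta$.

For $\theta$ near $\theta_0$, let $V$ be the spectral subspace of the
$\mu$ eigenvalues near $\lambda$. Choose an orthonormal basis
$e_1,\ldots,e_\mu$ of $V$ that is continuous in $L^2(S^2)$. Let
$\Lambda$ be the matrix of $-\Delta_S-\lambda$ on $V$.

For $y=(H,\varphi)\in\cF$, the function $W_y=H+u_\varphi-My$ vanishes on
$\partial T$, and $(-\Delta_S-\lambda)W_y=\Delta(My)$ in $T$. Define
$K_1:\cF\to\R^\mu$ and $K_2:\cB\to\R^\mu$ by
\[
K_1y=(\langle W_y,e_j\rangle)_j,\qquad
K_2q=(\langle\Delta q,e_j\rangle)_j ,
\]
with inner products in $L^2(T)$. Then
\begin{equation}\label{intertwine}
\Lambda K_1=K_2M .
\end{equation}
The map $K_2$ is clearly continuous in $\theta$. So is $K_1$, by
dominated convergence. Indeed, $u_\varphi(x)$ is continuous in $\theta$
at interior points $x$. Also the bound in Proposition~\ref{Prop:u}(ii)
is locally uniform in $\theta$, because the hypergeometric formula for
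$\zeta$ can be written at each of the three vertices.

At $\theta_0$, $K_1$ maps $\ker M$ isomorphically onto $\R^\mu$, by (i).
We claim also that $\ker K_2=M\cF$ at $\theta_0$. One inclusion follows
from \eqref{intertwine}, since $\Lambda=0$. Conversely, let $K_2q=0$. By
the Fredholm alternative there is $W$, continuous and zero on
$\partial T$, with $(-\Delta_S-\lambda)W=\Delta q$. The homogeneous
extension of $W+q$ of degree $\ell$ is harmonic and has boundary values
$q$. By Theorem~\ref{Th:structure}, $q\in M\cF$. This proves the claim.

Fix a complement $\cB_0$ of $M_{\theta_0}\cF$ in $\cB$. It has dimension
$\mu$, and at $\theta_0$ the map $K_2$ sends it isomorphically onto
$\R^\mu$. For $\theta$ near $\theta_0$, the map $\cF\to\cB/\cB_0$
induced by $M$ is onto. Its kernel $\cF_0=M^{-1}\cB_0$ therefore has
dimension $\mu$, varies continuously, and equals $\ker M$ at $\theta_0$.
Let $M_0:\cF_0\to\cB_0$ be the restriction of $M$. Since $M$ induces an
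isomorphism $\cF/\cF_0\to\cB/\cB_0$, the determinants of $M$ and $M_0$
differ near $\theta_0$ by a continuous nonzero factor. Restricting
\eqref{intertwine} to $\cF_0$ gives
\[
\det\Lambda\ \det(K_1|_{\cF_0})=\det(K_2|_{\cB_0})\ \det M_0 .
\]
The determinants involving $K_1$ and $K_2$ are continuous and nonzero
near $\theta_0$. So, in a neighbourhood of $\theta_0$, $D_\ell$ is a
continuous nonzero multiple of $\det\Lambda$. The latter is the product
of $\lambda_j-\lambda$ over the $\mu$ eigenvalues near $\lambda$.

\emph{Step 2: the sign rule is global.} By Step 1, every point of
$\Theta$ has a neighbourhood in which $(-1)^\nu D_\ell$ has one and the
same sign wherever it is nonzero. The set $\{D_\ell\neq0\}$ is dense, by
(i), because shrinking a triangle slightly raises every eigenvalue
strictly. So this sign is a well defined, locally constant function on
$\Theta$. As $\Theta$ is connected, it is constant.

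\emph{Step 3: one triangle.} Take $\alpha=\beta<1/\ell$ and
$1-2\alpha<\gamma<1$. This point of $\Theta$ is generic. The triangle
lies in a lune of angle $\pi\alpha$, so $p_1\geq1/\alpha>\ell$ and
$\nu=0$. The sines in Definition~\ref{Def:D} are positive, and the
integrals converge absolutely. By \eqref{onside}, $A_{jk}$ is the
integral of $\sin^js\,\cos^{\ell-1-j}s\ t^{k-1}$ against a positive
weight. Let $0<\xi_1<\cdots<\xi_{\ell-1}<1$ and $s_i=s(\xi_i)$. Then
$\det(\xi_i^{k-1})>0$, and
\[
\det\,(\sin^js_i\,\cos^{\ell-1-j}s_i)_{1\leq i,j\leq\ell-1}
=\prod_i\sin s_i\prod_{i<i'}\sin(s_{i'}-s_i)>0 .
\]
By Andr\'eief's identity, $\det(A_{jk})$ is the integral of the product
of these two determinants against a positive weight. Hence $D_\ell>0$,
and the constant sign is $+$. \qed

\section{Stochastic setup}

We shall use the following result of \cite{De1987,BS1997}. Under (H1)
and (H3) there is $c>0$ such that, for every $x\in C$,
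\begin{equation}\label{tail}
\P_x(\sigma>t)\sim c\,h_1(x)\,t^{-p_1/2},\qquad t\to\infty .
\end{equation}
Thus $\E_x\sigma^{\ell/2}<\infty$ if and only if $\ell<p_1$. In that
case the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{dom}
\E_x\Bigl(\sigma^{1/2}+\sup_{t\leq\sigma}|B_t|\Bigr)^\ell<\infty .
\end{equation}
Lines are polar for $B$, so $B_\sigma$ lies almost surely in one of the
open faces.

\subsection{Moments of the ruin time}

Let $g$ be a function that agrees on each $\Gamma_i$ with a form of
degree $m\geq0$. The forms need not match along the edges. For example,
$g$ may be a monomial in the surpluses times the indicator of
$\Gamma_i$, which is the event that Company $i$ is ruined first. For
$0\leq j\leq k$ put
\[
c_{kj}=(-1)^{k-j}\binom kj\prod_{r=1}^{k-j}\frac1{2r+2m+4j+1}.
\]

\begin{Theorem}\label{Th:moments}
Assume (H1), (H3). Let $g$ be as above, and let $k\geq0$ be an integer
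with $m+2k<p_1$. There are unique $u_j\in\cE_{m+2j}$, $0\leq j\leq k$,
such that on the open faces
\begin{equation}\label{recursion}
u_0=g,\qquad u_j=-\sum_{r<j}c_{jr}|x|^{2(j-r)}u_r\quad(1\leq j\leq k).
\end{equation}
For every $x\in C$,
\begin{equation}\label{momentformula}
\E_x\bigl[\sigma^kg(B_\sigma)\bigr]
=\sum_{j=0}^kc_{kj}\,|x|^{2(k-j)}\,u_j(x).
\end{equation}
With $g=1$ this gives every finite integer moment of $\sigma$.
\end{Theorem}

\proof Let $\ell<p_1$, and let $u\in\cE_\ell$ vanish on the open faces.
By Proposition~\ref{Prop:u}, $|u(x)|$ is at most a constant times
$|x|^\ell$. So $u(B_{t\wedge\sigma})$ is a local martingale with an
integrable supremum, by \eqref{dom}. Its terminal value is $0$, and
hence $u=0$. Thus restriction to the faces is injective on $\cE_\ell$.
Both $\cE_\ell$ and the space of $d$-tuples of forms of degree $\ell$ on
the faces have dimension $d(\ell+1)$. So restriction is bijective. On
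each face the right side of the $j$-th equation in \eqref{recursion} is
a form of degree $m+2j$. Existence and uniqueness of the $u_j$ follow by
induction.

Let $\Psi_k$ denote the right side of \eqref{momentformula}, and define
$\Psi_j$ for $j<k$ in the same way. On the open faces $\Psi_0=g$, and
$\Psi_j=0$ for $j\geq1$. If $u$ is harmonic and homogeneous of degree
$\ell$, then
\[
\tfrac12\Delta(|x|^{2r}u)=r(2r+2\ell+1)|x|^{2r-2}u .
\]
With the definition of $c_{kj}$ this gives $\Delta\Psi_0=0$ and
$\frac12\Delta\Psi_j=-j\Psi_{j-1}$. By It\^o's formula,
\[
\sum_{j=0}^k\binom kj\,t^{k-j}\,\Psi_j(B_t),
\]
stopped at $\sigma$, is a local martingale. Its supremum is integrable,
by \eqref{dom} with $\ell=m+2k$. It starts at $\Psi_k(x)$ and ends at
$\sigma^kg(B_\sigma)$. This proves \eqref{momentformula}. \qed

{\bf Note:} Each $u_j$ is a harmonic polynomial plus one integral
\eqref{uphi}. It is found from $d(m+2j+1)$ linear equations, whose
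coefficients are read off from \eqref{face}. For $d=3$ all the
integrands are explicit, by \eqref{Nhat}. For $d>3$ they involve the
Riemann map of the polygon $T$. The case $m=k=0$ is the classical
conformal invariance of harmonic measure on $S^2$.

\subsection{Three companies}

Theorem~\ref{Th:spectrum} counts eigenvalues modulo $2$. To single out
the first one we need a gap estimate. It is a consequence of the work of
Brascamp and Lieb \cite{BL1976} on log-concavity.

\begin{Lemma}\label{Lem:gap}
Under (H1), $p_2\geq p_1+1$.
\end{Lemma}

\proof Since $C$ is convex, $x\mapsto\P_x(\sigma>t)$ is log-concave.
This follows by discretizing time and using Pr\'ekopa's theorem that
marginals of log-concave functions are log-concave; see \cite{BL1976}.
By \eqref{tail}, $h_1$ is log-concave.

Let $\eta$ be the measure on $C$ with density proportional to
$e^{-|x|^2/2}$, normalized by $\int h_1^2\,d\eta=1$. The Brascamp--Lieb
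inequality implies that a probability density $e^{-\Phi}$ with
$\Phi-|x|^2/2$ convex satisfies the Poincar\'e inequality with constant
$1$. It applies to $h_1^2\eta$. Also $(-\Delta+x\cdot\nabla)h_j=p_jh_j$.
For $f\in C_c^\infty(C)$, integration by parts then gives
\[
\int(|\nabla f|^2-p_1f^2)\,d\eta=\int|\nabla(f/h_1)|^2h_1^2\,d\eta
\geq\int f^2d\eta-\Bigl(\int fh_1\,d\eta\Bigr)^2 .
\]
By density, the inequality between the outer terms holds for
$f=h_2\in H^1_0(C,\eta)$. For this function $\int h_2h_1\,d\eta=0$ and
$\int|\nabla h_2|^2d\eta=p_2\int h_2^2\,d\eta$. The lemma follows. \qed

\begin{Theorem}\label{Th:finite}
Assume (H1)--(H3). For every integer $\ell\geq2$ and every $x\in C$,
\[
\E_x\sigma^{\ell/2}<\infty\quad\Longleftrightarrow\quad
D_2>0,\ D_3>0,\ \ldots,\ D_\ell>0 .
\]
If $\ell$ is the least index with $D_\ell\leq0$, then
$\ell-1<p_1\leq\ell$, and $p_1=\ell$ if and only if $D_\ell=0$.
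\end{Theorem}

\proof Suppose $p_1>\ell-1$. Then $p_2>\ell$ by Lemma~\ref{Lem:gap}. By
Theorem~\ref{Th:spectrum}, $D_\ell$ is positive, zero or negative
according as $p_1>\ell$, $p_1=\ell$ or $p_1<\ell$. Since $p_1>1$,
induction on $\ell$ and \eqref{tail} give both assertions. \qed

For the mean, the linear equations can be solved by hand. Unless the
three surpluses are independent, we may number the companies so that
$\rho_{13}\neq0$, that is, $\beta\neq1/2$. Put
\[
J=\fp\int_0^1\frac{2FG\,(F^2+G^2)}{t^{2\alpha}(1-t)^{2\beta}}\,dt .
\]
This integral converges at $0$ for every $\alpha\in(0,1)$. The finite
part is needed only at $1$, and only when $\rho_{13}>0$.

\begin{Theorem}\label{Th:mean}
Assume (H1)--(H3) and $\rho_{13}\neq0$, and use the notation of
Subsection~\ref{Sub:tri}. Then $\E_x\sigma<\infty$ if and only if
$\rho_{13}J<0$. In that case
\begin{equation}\label{mean}
\E_x\sigma=-\frac{a_1a_3}{\rho_{13}}
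+\frac{\sin L\,\sin\pi\beta}{2\rho_{13}J}\
\Im\,\fp\int_1^{w(x)}
\frac{(x\cdot\widehat N(t))^2}{t^{2\alpha}(1-t)^{2\beta}}\,dt .
\end{equation}
\end{Theorem}

\proof By Definition~\ref{Def:D},
$D_2=-2\rho_{13}J\sin\pi\alpha\,\sin^2\pi\beta$. This holds also at
$\alpha=1/2$, since $J$ is continuous in $\theta$ for $\beta\neq1/2$. So
the criterion is the case $\ell=2$ of Theorem~\ref{Th:finite}.

Let $u(x)$ be the imaginary part of the integral in \eqref{mean}. As in
the proof of Lemma~\ref{Lem:factor}, $u$ belongs to $\cE^0_2$ and
vanishes on $\Gamma_1$ and $\Gamma_3$. On $\Gamma_2$ it is a quadratic
form vanishing at $v_1$ and $v_3$, so it equals $b\,a_1a_3$ for a
constant $b$. Points of $\Gamma_2$ have the form
$x=a_1v_1/(n_1\cdot v_1)+a_3v_3/(n_3\cdot v_3)$. Taking the coefficient
of $a_1a_3$ as in \eqref{face}, we get
\[
b=\frac{2}{(n_1\cdot v_1)(n_3\cdot v_3)}\ \Im\,\fp\int_1^{-1}
\frac{(v_1\cdot\widehat N)(v_3\cdot\widehat N)}
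{t^{2\alpha}(1-t)^{2\beta}}\,dt .
\]
Here $v_1\cdot\widehat N=-2FG$, so the integrand is
$O(|t|^{-\alpha})$ at $0$. The path may therefore be taken along the
real axis. The integrand is real on $(-1,0)$. On $(0,1)$ we have
$\Im(v_3\cdot\widehat N)=(F^2+G^2)\,n_3\cdot v_3$, by \eqref{onside}.
Since $n_1\cdot v_1=\sin L\sin\pi\beta$, it follows that
$b=2J/(\sin L\sin\pi\beta)$.

So the right side of \eqref{mean} is $\Psi=-(a_1a_3-u/b)/\rho_{13}$. It
vanishes on $\partial C$, and $\frac12\Delta\Psi=-1$ because
$\frac12\Delta(a_1a_3)=\rho_{13}$. Hence $\Psi(B_t)+t$, stopped at
$\sigma$, is a local martingale. Its supremum is integrable by
\eqref{dom}, and optional stopping gives \eqref{mean}. \qed

\subsection{Ruin of the insurance network}

Consider the network of \cite{Ra2014} with three companies and no
treaty, so that the reflection matrix is the identity. Let $U_n$ be the
vector of premiums less claims in period $n$, and put
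$S_n=-(U_1+\cdots+U_n)$. With initial capital $a\in\R^3_+$, the capital
injected up to time $n$ is $\max_{k\leq n}(S_k-a)^+$, taken
coordinatewise. Every company needs an injection at time $n$ exactly
when
\begin{equation}\label{ss}
S_n\gg a\quad\mbox{and}\quad S_n\gg S_k\ \mbox{ for }0\leq k<n .
\end{equation}
This is called ss-ruin in \cite{Ra2014}. Let $\psi(a)$ be the
probability that it ever occurs. The dual storage process coincides with
$S_n$ before its boundary hitting time
$\sigma_{bd}=\inf\{n\geq1:S_n\not\gg0\}$.

\begin{Corollary}\label{Cor:network}
Assume (H1), (H2), (H4). For each integer $\ell\geq2$,
$\E\sigma_{bd}^{\ell/2}<\infty$ if and only if $D_2,\ldots,D_\ell>0$. If
$D_2\leq0$, then $\psi(a)=1$ for all $a\in\R^3_+$. If $D_2>0$, then
$\psi(a)<1$ for all $a\in\R^3_+$.
\end{Corollary}

\proof For $y\gg0$ let $\sigma_y$ be the exit time of $y+S_n$ from the
open orthant. Denisov and Wachtel (\cite{DW2015}, and \cite{DW2019} for
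convex cones) prove that $n^{p_1/2}\P(\sigma_y>n)$ has a finite limit.
The limit is positive if the walk can, before $\sigma_y$, go arbitrarily
far inside a fixed closed subcone that meets the boundary of the orthant
only at $0$. This condition holds since $\P(S_1\gg0)>0$. For small
$y\gg0$ we have $\P(S_1\gg y)>0$, and
\[
\P(S_1\gg y)\,\P(\sigma_y>n)\leq\P(\sigma_{bd}>n)\leq\P(\sigma_y>n).
\]
So $\P(\sigma_{bd}>n)\asymp n^{-p_1/2}$, and the first assertion follows
from \eqref{tail} and Theorem~\ref{Th:finite}.

The times satisfying \eqref{ss} with $a=0$ form a renewal sequence,
possibly terminating. Reversing $U_1,\ldots,U_n$ shows that $n$ is such
a time with probability $\P(\sigma_{bd}>n)$. Summing over $n\geq0$ gives
$1/(1-\psi(0))=\E\sigma_{bd}$. If $D_2>0$, then
$\psi(a)\leq\psi(0)<1$. If $D_2\leq0$, the renewal sequence does not
terminate. The increments of $S$ between renewals are then i.i.d. and
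$\gg0$, so \eqref{ss} eventually holds for any $a$. \qed

\subsection{Examples}

\begin{Example}\label{Ex:equi}
Equal correlations:
{\rm Let $\rho_{ij}=\rho\in(-1/2,1)$ for $i\neq j$. The triangle is
equilateral and grows with $\rho$. So $p_1$ decreases strictly, equals
$3$ at $\rho=0$, and tends to $1$ as $\rho\to1$. Hence there is a single
$\rho_*\in(0,1)$ such that the mean ruin time is finite exactly for
$\rho<\rho_*$. By Theorem~\ref{Th:finite} and the formula for $D_2$,
$\rho_*$ is the only zero of $J$ in $(0,1)$. A numerical evaluation of
$J$, on which no proof depends, gives $\rho_*\approx0.39$. Under (H4),
ss-ruin of the network is certain exactly for $\rho\geq\rho_*$.}
\end{Example}

\begin{Example}\label{Ex:pursuit}
Pursuit with unequal variances:
{\rm A prey and three predators move as independent driftless Brownian
motions on the line. Their variances $\varsigma_0^2,\ldots,\varsigma_3^2$
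are positive, and the predators start to the right of the prey. After
scaling to unit variance, the three gaps satisfy (H1)--(H3) with
\[
\rho_{ij}=\varsigma_0^2\big/
\sqrt{(\varsigma_0^2+\varsigma_i^2)(\varsigma_0^2+\varsigma_j^2)},
\qquad i\neq j .
\]
Theorem~\ref{Th:mean} decides, for every choice of the variances,
whether the mean capture time is finite, and gives its value when it is.
The case of equal variances is the one solved in \cite{Bi2026}.}
\end{Example}

\begin{Example}\label{Ex:plane}
Plane triangles:
{\rm Suppose the covariance matrix has rank two and the total capital of
the three companies is constant. The ruin time is then the exit time
from a plane triangle $K$. Its tail decays at the exponential rate
$\lambda_1(K)/2$, where $\lambda_1(K)$ is the first Dirichlet eigenvalue
of $K$. Place the origin inside $K$, and let $T_\varepsilon$ be the
radial projection of $\varepsilon K\times\{1\}$ on $S^2$. These
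triangles increase to a hemisphere as $\varepsilon\to\infty$. By
Theorem~\ref{Th:spectrum}, $D_\ell$ has a smallest zero
$\varepsilon_\ell>0$ along this family, and at that zero the first
eigenvalue of $T_\varepsilon$ is $\ell(\ell+1)$. The projection distorts
lengths by a factor $1+O(\varepsilon^2)$. Comparing Rayleigh quotients
gives, for every plane triangle,
\[
\lambda_1(K)=\ell(\ell+1)\,\varepsilon_\ell^2+O(\ell^{-2}),
\qquad\ell\to\infty .
\]}
\end{Example}

\end{document}
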